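# Estimation of Multivariate Conditional Distributions for All Linear Summaries at Once

Claude

*Autonomous unpublished manuscript*

We ask whether one estimate of a conditional distribution can be optimal for the density, its margins, event probabilities, moments, and every other bounded linear summary of the response distribution, each judged by integrated squared error. The data are bounded and of mixed categorical and continuous type, with $p$ continuous conditioning variables and $s$ continuous conditioned variables. The design density is bounded above and away from zero. The conditional density is bounded, with mean-square smoothness $\alpha$ in the conditioning variables and $\beta$ in the conditioned ones. Put $A=p/\alpha$ and $B=s/\beta$. If $B\le A$, we construct a proper conditional density that is minimax, up to a single constant, for all summaries simultaneously. If $B>A$, no estimator has this property. The best attainable worst-case ratio to the minimax risk, with signed estimates allowed, then has exact order $n^{2(B-A)/[(2+A)(4+B)]}$. Kernel estimators with nonrandom smoothing parameters lack the property in both regimes, already under a uniform design.

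*Key Words*: Multivariate conditional distributions; Minimax risk; Plug-in property; Singular values.
*JEL Classification Numbers*: C13, C14.

## 1. INTRODUCTION

This paper studies whether a conditional distribution that is multivariate on both sides can be estimated once and then used for many purposes. Racine, Li, and Zhu (2004), extending Hall, Racine, and Li (2004), estimate such a distribution from mixed data by a kernel method tuned to a weighted integrated squared error. With a multivariate response, however, the joint density is seldom the final object. One user wants the probability of an event, another a margin, and a third the distribution of some function of the responses. These problems have different minimax rates and call for different amounts of smoothing.

We compare a single estimator with a separate minimax competitor for each bounded linear summary of the response distribution. We work with bounded data, a design density bounded above and below, and a class of bounded conditional densities with prescribed mean-square smoothness. Call dimension divided by smoothness the *effective dimension*. One estimator matches all of the competitors up to a constant if and only if the effective dimension of the conditioned variables is at most that of the conditioning variables. In the opposite case we find the exact order of the loss, allowing signed estimates. Neither result has a logarithmic gap.

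Minimax rates for conditional densities under particular losses are due to Efromovich (2007) and Li, Neykov, and Balakrishnan (2022). One-parameter families of losses are treated by Tang and Yang (2025) and by Kunkel, Trabs, and Gneiting (2026). Our question is closest to two other works. Bickel and Ritov (2003) showed that, without covariates, a rate-optimal density estimator cannot be plugged efficiently into all bounded linear functionals. Our lower bounds quantify their obstruction, and Theorem 1 shows that enough covariates remove it. Matsuda (2022), using the singular value shrinkage of Efron and Morris (1972), obtained adaptation to arbitrary quadratic losses, with exact constants, for Gaussian vector sequences of fixed dimension. Here the vector is a density, and its infinite dimension produces the threshold.

Several of our tools have precedents. Donoho, Johnstone, Kerkyacharian, and Picard (1995) showed that an estimate which fits the data and is as smooth as the truth is nearly minimax for many losses. Löffler and Picard (2021) thresholded singular values to estimate transition densities. Cai and Zhang (2018) showed that one singular subspace of a rectangular matrix can be much easier to estimate than the other. The main new step is Lemma 3, which turns the *error of an estimator* into a least favorable family for any given summary. It allows us to prove minimaxity without calculating the minimax risk.

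Section 2 gives the estimator and the results, Section 3 works out examples, and Section 4 concludes. The theorems are proved in Appendix A from lemmas collected in Appendix B.

## 2. ESTIMATION OF CONDITIONAL DISTRIBUTIONS

Let $X=(X^c,X^d)$ take values in $[0,1]^p\times\mathcal D_x$ and $Y=(Y^c,Y^d)$ in $[0,1]^s\times\mathcal D_y$, where $p,s\ge1$ and $\mathcal D_x,\mathcal D_y$ are finite. We write $dx$ and $dy$ for the uniform probability measures on these sets. Let $m(x)$ be the density of $X$, and $g(y|x)$ the conditional density of $Y$.

A square integrable function $f(x,y)$ is also viewed as the operator $\phi\mapsto\int f(\cdot,y)\phi(y)\,dy$ from $L^2(dy)$ to $L^2(dx)$. Its adjoint is $f^*$ and its singular values are $\sigma_1\ge\sigma_2\ge\cdots$. Besides the $L^2$ norm $\|f\|=(\sum_i\sigma_i^2)^{1/2}$, we use the norms

$$\|f\|_{op}=\sigma_1,\qquad \|f\|_{(d)}=\Big(\sum_{i\le d}\sigma_i^2\Big)^{1/2},\qquad \|f\|_{2,\infty}=\operatorname*{ess\,sup}_y\Big(\int f(x,y)^2dx\Big)^{1/2}.$$

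Note that

$$\|f\|_{(d)}\le\min\{\|f\|,\ \sqrt d\,\|f\|_{op}\}.\tag{1}$$

Our results hold under three conditions.

**(A1)** The pairs $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, and $M^{-1}\le m\le M$ for a constant $M\ge2$.

**(A2)** (i) The functions $\{\psi_{ja}:j\ge0,\ a\le N_j\}$ form an orthonormal basis of $L^2(dx)$. Let $W_j$ be the span of levels $0,\dots,j$, and $P_j$ the orthogonal projection on $W_j$. Then $1\in W_0$ and, for a constant $\Lambda$,

$$\Lambda^{-1}2^{jp}\le N_j\le\Lambda2^{jp},\qquad \sum_a|\psi_{ja}(x)|\le\Lambda2^{jp/2},\qquad \int|P_j(x,x')|\,dx'\le\Lambda .$$

(ii) A basis $\{\chi_{kb}\}$ of $L^2(dy)$, with spaces $V_k$ and projections $Q_k$, has the same properties with $s$ in place of $p$.

**(A3)** The density $g$ belongs to the class $\mathcal G=\mathcal G(\alpha,\beta)$ of conditional densities satisfying $g\le M$ and

$$\|g-P_jg\|\le L2^{-j\alpha},\qquad \|g-gQ_k\|_{2,\infty}\le L2^{-k\beta}\qquad (j,k\ge0).$$

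Here $P_jg$ smooths in $x$, $gQ_k$ smooths in $y$, and $\alpha,\beta,L>0$.

No smoothness is asked of $m$. Condition (A2) only fixes a basis. It is met by the tensor-product wavelets of Cohen, Daubechies, and Vial (1993), multiplied by normalized indicators of the categories. For sufficiently regular wavelets, (A3) is a Besov condition of order $\alpha$ on $x\mapsto g(\cdot|x)\in L^2(dy)$ and a Hölder–Zygmund condition of order $\beta$ on $y\mapsto g(y|\cdot)\in L^2(dx)$. It then holds, for suitable $L$ and $M$, whenever $g$ is uniformly $\alpha$-Hölder in $x^c$ and $\beta$-Hölder in $y^c$.

Throughout, $c$ and $C$ are positive constants depending only on $p,s,\alpha,\beta,L,M,\Lambda$, and $n$ exceeds such a constant. We put

$$A=p/\alpha,\qquad B=s/\beta,\qquad r_n=n^{-1/(2+A)},\qquad \epsilon_n=n^{-1/(2+A+B)}.$$

Thus $r_n$ is the usual rate for a regression function, and $\epsilon_n$ the slower rate for the conditional density.

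A *summary* is any bounded linear map $\Phi$ from $L^2(dy)$ to a separable Hilbert space. It may change with $n$. The loss of an estimate $\hat g$ for this summary is

$$I_\Phi(\hat g)=\int\|\Phi\hat g(\cdot|x)-\Phi g(\cdot|x)\|^2\,m(x)\,dx.\tag{2}$$

The identity map gives the criterion of Racine, Li, and Zhu (2004). The benchmark for $\Phi$ is the minimax risk

$$R_n(\Phi)=\inf_{\hat\theta}\ \sup_{g\in\mathcal G}\ E\int\|\hat\theta(x)-\Phi g(\cdot|x)\|^2\,m(x)\,dx,\tag{3}$$

where $\hat\theta$ may use the whole sample and may depend on $\Phi$, $\mathcal G$ and $m$. The *price* of using one estimator for all summaries is

$$\mathcal P_n(\hat g)=\sup_\Phi\ \sup_{g\in\mathcal G}\ \frac{E\,I_\Phi(\hat g)}{R_n(\Phi)},\tag{4}$$

with $0/0=0$. The price is at least one.

Our estimator is built from series fits. Let $\psi(x)$ list the basis of $W_j$, and let $\chi(y)$ list an orthonormal basis of the functions in $V_k$ that integrate to zero. With $\hat\Sigma_j=n^{-1}\sum_i\psi(X_i)\psi(X_i)'$, define

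$$\tilde g_{jk}(y|x)=1+\psi(x)'\hat\Sigma_j^{-1}\Big[\frac1n\sum_i\psi(X_i)\chi(Y_i)'\Big]\chi(y).\tag{5}$$

We use only $j\le\bar j$, where $\bar j$ is the largest integer with $2^{\bar jp}\le n/\log^4n$. Let $\Omega$ be the event that the smallest eigenvalue of $\hat\Sigma_{\bar j}$ is at least $1/(2M)$. Outside $\Omega$ we set $\tilde g_{jk}=1$.

We do not select one of these fits. Instead we require agreement with a whole sequence of them, through the convex criterion

$$\Delta(f)=\max_j\ \sup_{d\ge1}\ \frac{\|f-\tilde g_{j,\lceil jp/s\rceil}\|_{(d)}}{(d\,2^{jp}/n)^{1/2}+2^{-j\alpha}},\tag{6}$$

where $j\le\bar j$ and $2^{jp}\ge\log^3n$. Let $\hat g$ be the first member of a fixed countable dense subset of $\mathcal G$ for which

$$\Delta(\hat g)\le\inf_{f\in\mathcal G}\Delta(f)+1.\tag{7}$$

This estimator is nonnegative, integrates to one, and uses neither $m$ nor $\Phi$.

**THEOREM 1.** *Let (A1) to (A3) hold with $B\le A$. Then the estimator (7) satisfies*

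$$\sup_{g\in\mathcal G}\ E\Big[\sup_\Phi\frac{I_\Phi(\hat g)}{R_n(\Phi)}\Big]\le C.$$

*In particular, $\mathcal P_n(\hat g)\le C$.*

Because the supremum is inside the expectation, the summary may even be chosen after inspecting the data. The next result shows that $B\le A$ is necessary, and gives the price when it fails.

**THEOREM 2.** *Let (A1) to (A3) hold, and put*

$$\gamma=\frac{2\max(B-A,0)}{(2+A)(4+B)}.$$

*Then*

$$c\,n^{\gamma}\le\inf_{\hat g}\mathcal P_n(\hat g)\le C\,n^{\gamma},$$

*where the infimum runs over all estimators with values in $L^2(dx\,dy)$. The lower bound holds even if $m$ is known. The upper bound is attained by an estimator that does not use $m$ and integrates to one, but may take negative values when $B>A$.*

The failure for $B>A$ does not depend on unusual summaries, since event probabilities and the density already conflict. Call an estimator *linear* if it has the form $\sum_it_i(X_1,\dots,X_n,Y_i)$. The mixed-data kernel estimator with nonrandom smoothing parameters is linear, whatever the kernels. So are local polynomial and series estimators with nonrandom tuning.

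**THEOREM 3.** *Let (A1) to (A3) hold with $m\equiv1$. Suppose that, for some $\rho>0$, an estimator $\hat g$ satisfies*

$$E\int\Big[\int_S\{\hat g(y|x)-g(y|x)\}\,dy\Big]^2dx\le\rho^2$$

*for every event $S$ and every $g\in\mathcal G$. Suppose also that either (i) $\rho\le c\,n^{-2/(4+A+B)}$, or (ii) $\hat g$ is linear and $\rho\le c$. Then, at $g\equiv1$,*

$$E\|\hat g-g\|^2\ge c\,n^{-1}\rho^{-(A+B)}.$$

### The Case of Unknown Smoothness

Suppose that $\alpha=\beta$, so that $B\le A$ becomes $s\le p$. The common smoothness then need not be known. Write $\Delta_a$ for (6) with $a$ in place of $\alpha$, and let

$$\mathcal F(a)=\{f\in\mathcal G(a,a):\Delta_a(f)\le C_1\},\qquad a>0.$$

Here $C_1$ is the constant in (A.3) below, which does not depend on the smoothness. These sets are closed, bounded, convex and decreasing in $a$. By weak compactness, those that are nonempty have a common point. Let $\check g$ be the common point of least norm, and let $\check g=1$ if all of the sets are empty.

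**COROLLARY 1.** *Let (A1) to (A3) hold with $\alpha=\beta$ and $s\le p$. With probability at least $1-1/n$, we have $I_\Phi(\check g)\le CR_n(\Phi)$ for all summaries $\Phi$.*

## 3. EXAMPLES

The following are all summaries in our sense:

- the probability of any event, and the mean of any square integrable function of $Y$;
- the density of any subvector of $Y$;
- the density of any measurable function of $Y$, taken with respect to the image of $dy$, including the choice probabilities of any grouping of the outcomes;
- the distribution function, and the mean embedding under any bounded measurable positive definite kernel.

The last item covers the excess risks of the continuous ranked probability score and the energy score.

Explicit rates follow from Lemma 5(v). With tensor-product wavelets, a margin containing $t$ continuous components has $\|\Phi Q_k\|_{HS}^2\le C2^{kt}$, where $HS$ denotes the Hilbert–Schmidt norm. Hence $R_n(\Phi)\le Cn^{-2/(2+A+t/\beta)}$. Take $\alpha=\beta=2$ and $s\le p$. The single estimator (7) then has risks of order at most

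$$n^{-4/(4+p)},\qquad n^{-4/(4+p+t)},\qquad n^{-4/(4+p+s)}$$

for event probabilities, such margins, and the joint density, respectively. No further smoothing is applied after the summary is taken.

Linear estimators behave differently. By Theorem 3(ii), if a linear estimator has integrated squared error $O(\epsilon_n^2)$ over $\mathcal G$ under the uniform design, then its worst event probability has risk at least $c\epsilon_n^2$. It pays the dimension of the whole response even for a binary question. Moreover, taking $\rho^2=C\mathcal P_n(\hat g)r_n^2$ shows that the price of every linear estimator grows at least as a power of $n$, for all $A$ and $B$.

When $\alpha=\beta=2$, Theorem 2 gives $\gamma=4\max(s-p,0)/[(4+p)(8+s)]$. Table 1 lists some values. Extra covariates reduce the price because they also raise the benchmark risks.

**TABLE 1.** The exponent $\gamma$ of the optimal price when $\alpha=\beta=2$.

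| | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| $p=1$ | 0 | 2/25 | 8/55 | 1/5 |
| $p=2$ | 0 | 0 | 2/33 | 1/9 |
| $p=3$ | 0 | 0 | 0 | 1/21 |

Finally, if $B>A$, Theorem 3(i) applies with $\rho=Cr_n$. Under the uniform design, any estimator whose event probabilities all attain the regression rate has maximal integrated squared error at least $cn^{(B-2)/(2+A)}$. This is of larger order than $\epsilon_n^2$. If also $B\ge2$, it does not even tend to zero.

## 4. CONCLUSION

Over the class (A3), one estimate of a multivariate conditional distribution can be minimax up to a constant for all linear summaries exactly when $s/\beta\le p/\alpha$. Beyond this threshold the best price is the power of $n$ in Theorem 2. The results concern orders of magnitude, and we have not studied computation or finite-sample performance. We leave open whether the price for $B>A$ can be attained by a nonnegative estimator, and whether Corollary 1 extends to two separately unknown smoothness indices.

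## APPENDIX A

Put $G=g-1$, so that $G1=0$ in operator notation. Let $k_1$ be the least integer with $2^{-k_1\beta}\le n^{-1/2}$. For a function $F(x,y)$, define

$$\|F\|_\Phi^2=\int\|\Phi F(x,\cdot)\|^2dx,\qquad \omega(F)=\sup_\Phi\frac{\|F\|_\Phi}{R_n(\Phi)^{1/2}},\qquad \mu(F)=\sup_{k\ge0}2^{k\beta}\|F-FQ_k\|_{2,\infty}.$$

Both $\omega$ and $\mu$ are homogeneous and subadditive, and $I_\Phi(\hat g)\le M\omega(\hat g-g)^2R_n(\Phi)$.

Call $F$ *regular* if $F1=0$ and $F=FQ_{k_1}$. If $U$ is a bounded operator on $L^2(dx)$ and $k\le k_1$, then $UGQ_k$ is regular, and (A3) gives

$$\mu(UGQ_k)\le2L\|U\|_{op}.\tag{A.1}$$

For a random variable $\xi$, write $[\xi]_q=(E|\xi|^q)^{1/q}$, always with $q=\log n$. Then $\Pr(|\xi|>e^t[\xi]_q)\le n^{-t}$. Taking a maximum of polynomially many variables increases a common bound on $[\,\cdot\,]_q$ by at most a constant factor.

Let $H_j$ be the orthogonal projection on $W_j$ in $L^2(m\,dx)$. As an operator on $L^2(dx)$ it has norm at most $M$. Put $G_{jk}=H_jGQ_k$. On $\Omega$ we decompose

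$$\tilde g_{jk}-1=G_{jk}+T_{jk}+Z_{jk},\qquad Z_{jk}=\tilde g_{jk}-E(\tilde g_{jk}\mid X_1,\dots,X_n).\tag{A.2}$$

Thus $T_{jk}$ is the error due to the random design, and $Z_{jk}$ is the error due to the responses. Both are set to zero outside $\Omega$.

### Proof of Theorem 1 and Corollary 1

Take $j$ as in (6), and put $k=\lceil jp/s\rceil$ and $J=2^{jp}$. Since $B\le A$, we have $2^{-k\beta}\le2^{-j\alpha}$. Lemma 5(i), (ii) and (iv) show that, outside an event of probability $O(n^{-3})$, $\Omega$ holds and

$$\|G_{jk}-G\|+\|T_{jk}\|\le C\{2^{-j\alpha}+(J/n)^{1/2}\},\qquad \|Z_{jk}\|_{op}\le C(J/n)^{1/2}.$$

By (1) and a union bound over $j$,

$$\Pr\{\Delta(g)\le C_1\}\ge1-1/n,\tag{A.3}$$

where $C_1$ depends only on $p,s,L,M,\Lambda$.

Work on this event. Let $f\in\mathcal G$ satisfy $\Delta(f)\le C_1+1$, and put $F=f-g$. For all $j$ and $d$ in (6),

$$\|F\|_{(d)}\le C\{(d2^{jp}/n)^{1/2}+2^{-j\alpha}\}.$$

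Choose $k_0$ with $2^{-k_0\beta}\asymp\epsilon_n$, and let $d_0=\dim V_{k_0}\asymp\epsilon_n^{-B}=n\epsilon_n^{2+A}$. For $d\le d_0$, choose $j$ with $2^{-j\alpha}\asymp(d/n)^{1/(2+A)}$. Then $c\epsilon_n^{-A}\le2^{jp}\le Cr_n^{-A}$, so this $j$ occurs in (6). We obtain

$$\|F\|_{(d)}\le C(d/n)^{1/(2+A)}.\tag{A.4}$$

Furthermore,

$$\|F\|\le\|FQ_{k_0}\|+C\epsilon_n\le\|F\|_{(d_0)}+C\epsilon_n\le C\epsilon_n,$$

so (A.4) also holds for $d>d_0$.

The regular function $FQ_{k_1}$ inherits these two bounds, and $\mu(FQ_{k_1})\le4L$ by (A.1). Lemma 3 gives $\omega(FQ_{k_1})\le C$. Lemma 4, applied to $f$ and to $g$, gives $\omega(F-FQ_{k_1})\le C$. Hence $\omega(f-g)\le C$.

On the event in (A.3) we may take $f=\hat g$. Off that event, Lemma 4 still gives $\omega(\hat g-g)^2\le Cn$. Therefore $E\,\omega(\hat g-g)^2\le C$, which proves Theorem 1.

In the setting of Corollary 1, the same event implies $g\in\mathcal F(\alpha)$. Then $\check g\in\mathcal F(\alpha)$, and we may take $f=\check g$. ∎

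### Proof of Theorem 2

By Theorem 1 we may assume $B>A$. Define $\delta_0=n^{-(4+A)/[(2+A)(4+B)]}$. Direct calculation gives $r_n\le\delta_0\le\epsilon_n$ and

$$\frac{\delta_0^2}{r_n^2}=\frac{\delta_0^{-2-B}}{n}=n^\gamma,\qquad n\,\delta_0^{2+(A+B)/2}=n^\kappa,\qquad \kappa=\frac{A(B-A)}{2(2+A)(4+B)}>0.\tag{A.5}$$

*Lower bound.* Choose $k$ with $2^{-k\beta}\asymp\delta_0$. Let $K\asymp\delta_0^{-B}$ be the number of functions $\chi_{kb}$ at level $k$. For $\tau\in\{-1,1\}^K$, put

$$v_\tau=K^{-1/2}\sum_b\tau_b\chi_{kb},\qquad g_\tau(y|x)=1+\delta v_\tau(y),\qquad \delta=c\,2^{-k\beta}.$$

By (A2), $|v_\tau|\le C$. For small $c$, every $g_\tau$ therefore lies in $\mathcal G$ and is at least $1/2$.

Consider the summaries $\Phi_0=Q_k-Q_{k-1}$ and $\Phi_\tau=\langle\cdot,v_\tau\rangle$. The zero estimator shows that $R_n(\Phi_0)\le C\delta^2$, and Lemma 5(v) shows that $R_n(\Phi_\tau)\le Cr_n^2$. Let $\hat g$ have finite price $\mathcal P$, and put $\hat v=\int\Phi_0\hat g(\cdot|x)m(x)\,dx$. By Jensen's inequality and $\mathcal P\ge1$,

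$$E_\tau\|\hat v\|^2\le C\mathcal P\delta^2,\qquad E_\tau(\langle\hat v,v_\tau\rangle-\delta)^2\le C\mathcal Pr_n^2.\tag{A.6}$$

If the last bound exceeds $\delta^2/4$, then $\mathcal P\ge cn^\gamma$ by (A.5). Otherwise $E_\tau\langle\hat v,v_\tau\rangle\ge\delta/2$ for every $\tau$.

In that case give $\tau$ the uniform prior. Fix all signs except $\tau_b$, and let $p_+,p_-$ be the two resulting densities of the sample. Given those signs, the posterior mean of $\tau_b$ has second moment

$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{2n\delta^2}{K}.$$

The last step uses subadditivity of squared Hellinger distance and $g_\tau\ge1/2$. By Jensen's inequality, $\bar v=E(v_\tau\mid\text{data})$ satisfies $E\|\bar v\|^2\le2n\delta^2/K$. Hence

$$\delta^2/4\le(E\langle\hat v,\bar v\rangle)^2\le C\mathcal P\delta^2\cdot2n\delta^2/K.$$

So $\mathcal P\ge cK/(n\delta^2)\ge cn^\gamma$.

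*Construction for the upper bound.* Let $\delta_\nu=2^\nu\delta_0$ for $0\le\nu\le\bar\nu$, where $\bar\nu$ is the last index with $\delta_\nu\le\epsilon_n$. Let $j(\nu)$ and $k(\nu)$ be the least integers with $2^{-j\alpha}\le\delta_\nu$ and $2^{-k\beta}\le\delta_\nu$. Then $j(\nu)\le\bar j$ and $k(\nu)\le k_1$. A subscript $\nu$ on the terms of (A.2) stands for this pair of levels.

Form three disjoint subsamples of size $\lfloor n/3\rfloor$, indicated by superscripts $a=1,2,3$. For $\nu<\bar\nu$, put

$$D_\nu^a=\tilde g_\nu^a-\tilde g_{\nu+1}^a,\qquad S_\nu=\tfrac12(D_\nu^1D_\nu^{2*}+D_\nu^2D_\nu^{1*}),\qquad \eta_\nu=\delta_0^2\,2^{-\nu(A+B)/2}.$$

Let $\Pi_\nu$ project on the eigenvectors of $S_\nu$ with eigenvalue greater than $\eta_\nu$. The estimator is

$$\hat g=\tilde g^3_{\bar\nu}+\sum_{\nu<\bar\nu}\Pi_\nu D_\nu^3.\tag{A.7}$$

*The selected subspaces.* Let $D_\nu=G_\nu-G_{\nu+1}$, so that $\|D_\nu\|\le C\delta_\nu$ by Lemma 5(i). We claim that, except with probability smaller than every power of $1/n$,

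$$\operatorname{rank}\Pi_\nu\le C\delta_\nu^2/\eta_\nu,\qquad \|(I-\Pi_\nu)D_\nu\|_{op}^2\le3\eta_\nu\qquad(\nu<\bar\nu).\tag{A.8}$$

Fix $\nu$, and put $J=\delta_\nu^{-A}$, $K=\delta_\nu^{-B}$ and $\zeta=\sqrt{JK}/n$. Then $J\le K$ and $J\le n$. By (A.5), $\zeta=n^{-\kappa}\eta_\nu\le1$.

When $\Omega$ holds for subsample $a$, write $D^a_\nu=D_\nu+T^a+Z^a$, where $T^a=T_\nu^a-T^a_{\nu+1}$ and $Z^a=Z_\nu^a-Z_{\nu+1}^a$. Let $\mathcal V\subset V_{k(\nu)}$ be the sum of the ranges of $D_\nu^*$, $T^{1*}$ and $T^{2*}$. It has dimension at most $CJ$, and it depends on the data only through the $X_i$. Let $O$ map $\mathcal V$ isometrically into $L^2(dx)$ and vanish on its orthogonal complement. Then $\|O\|_{2,\infty}\le C\sqrt K$. Lemma 5(ii) and (iii) give

$$[\,\|T^a\|\,]_q+[\,\|Z^aO^*\|_{op}]_q\le C\{(J/n)^{1/2}+\zeta\}\log n\le C\zeta^{1/2}\log n.$$

Next condition on the second subsample, apply (B.5) with $F=Z^2$, and then use (B.4). This gives

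$$[\,\|Z^1Z^{2*}\|_{op}]_q\le C\Big(\frac{\sqrt{JK}}n+\frac{J\sqrt K}{n^{3/2}}+\frac{JK}{n^2}\Big)\log^2n\le C\zeta\log^2n.$$

Put $b^2=\eta_\nu/24$. By Markov's inequality, except with probability $\exp(-c\log^2n)$, we have for $a=1,2$

$$\|T^a\|\le b,\qquad\|Z^aO^*\|_{op}\le b,\qquad\|Z^1Z^{2*}\|_{op}\le b^2.$$

For a unit vector $u$, expand $\langle u,S_\nu u\rangle=\langle D_\nu^{1*}u,D_\nu^{2*}u\rangle$. The preceding bounds yield

$$\big|\langle u,S_\nu u\rangle-\|D_\nu^*u\|^2\big|\le4b\|D_\nu^*u\|+4b^2\le\tfrac12\|D_\nu^*u\|^2+\tfrac12\eta_\nu.$$

Thus $\|D_\nu^*u\|^2>\eta_\nu/3$ on the range of $\Pi_\nu$, and $\|D_\nu^*u\|^2\le3\eta_\nu$ on its orthogonal complement. Summing the first inequality over an orthonormal basis of the range bounds the rank. This proves (A.8).

*The risk.* Let $\mathcal E$ be the event that (A.8) holds and that $\Omega$ holds for all three subsamples. On $\mathcal E$,

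$$\begin{aligned}\hat g-g={}&(G_0-G)-\sum_{\nu<\bar\nu}(I-\Pi_\nu)D_\nu+T^3_{\bar\nu}+Z^3_{\bar\nu}\\&+\sum_{\nu<\bar\nu}\Pi_\nu\big(T^3_\nu-T^3_{\nu+1}+Z^3_\nu-Z^3_{\nu+1}\big).\end{aligned}\tag{A.9}$$

We bound the four kinds of terms in turn.

First, $G_0-GQ_{k_1}$ is regular and has norm at most $C\delta_0$. By (A.1) and Lemmas 3 and 4,

$$\omega(G_0-G)\le C\delta_0/r_n=Cn^{\gamma/2}.$$

Second, (A.1), (A.8) and Lemma 3 give

$$\omega\big((I-\Pi_\nu)D_\nu\big)\le C+C(n\eta_\nu\delta_\nu^A)^{1/(2+A)}=C+Cn^{\gamma/2}2^{-\nu(B-A)/(4+2A)}.$$

Third, Lemma 3 gives $\omega((I-P_{j(\nu)})GQ_{k(\nu)})\le C\delta_\nu/r_n$. Since $\delta_\nu^{-A}/n\le r_n^2$, Lemma 5(ii) yields

$$E\|T_\nu^3\|_\Phi^2\le C\delta_\nu^2R_n(\Phi).$$

Applying an orthogonal projection on the left cannot increase $\|\cdot\|_\Phi$.

Fourth, let $\chi_b$ be the entries of $\chi$ at level $k(\nu)$. Take orthonormal functions $u_b\in L^2(dx)$, and put

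$$F(x,y)=\delta_\nu^{1+B/2}\sum_bu_b(x)\chi_b(y).$$

This $F$ is regular, with $\mu(F)\le C$, $\|F\|\le C\delta_\nu$, and $n\|F\|_{op}^2\|F\|^A\le Cn\delta_\nu^{2+A+B}\le C$. By Lemma 3, $\omega(F)\le C$, which says that

$$\sum_b\|\Phi\chi_b\|^2\le C\delta_\nu^{-2-B}R_n(\Phi).$$

Condition on the first two subsamples and on all the $X_i$. These determine $\mathcal E$ and the $\Pi_\nu$. By (B.3) and (A.8),

$$E\big\{1_{\mathcal E}\|\Pi_\nu(Z_\nu^3-Z^3_{\nu+1})\|_\Phi^2\big\}\le C\frac{\delta_\nu^{-B}}{n\eta_\nu}R_n(\Phi)=Cn^\gamma2^{-\nu(B-A)/2}R_n(\Phi).$$

Likewise, $E\|Z^3_{\bar\nu}\|_\Phi^2\le Cn^{-1}\delta_{\bar\nu}^{-2-A-B}R_n(\Phi)\le CR_n(\Phi)$.

Apply Minkowski's inequality to (A.9) and sum the geometric series. Since $\bar\nu\le C\log n$,

$$E\{1_{\mathcal E}\|\hat g-g\|_\Phi^2\}\le C(n^{\gamma/2}+\log n)^2R_n(\Phi)\le Cn^\gamma R_n(\Phi).$$

Finally, $\hat g-1$ is always regular, and by (5) both its norm and $\mu(\hat g-1)$ are at most $n^C$. Lemmas 3 and 4 give $\omega(\hat g-g)\le n^C$. Hence the complement of $\mathcal E$ contributes at most $R_n(\Phi)$. ∎

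### Proof of Theorem 3

Let $J$ and $K$ count the basis functions at levels $j,k\ge1$. For sign vectors $\varsigma$ and $\tau$, put

$$u_\varsigma=J^{-1/2}\sum_a\varsigma_a\psi_{ja},\qquad v_\tau=K^{-1/2}\sum_b\tau_b\chi_{kb},\qquad h(x,y)=u_\varsigma(x)v_\tau(y).$$

By (A2), $|u_\varsigma|$ and $|v_\tau|$ are bounded by a constant $C_0$. Let $\delta=4C_0\rho$. Choose the largest $j$ and $k$ with $\delta\le c2^{-j\alpha}$ and $\delta\le c2^{-k\beta}$, where $c$ is small enough that $1+\delta h\in\mathcal G$. Then $JK\asymp\delta^{-(A+B)}$.

We have $v_\tau=\int_0^{C_0}(1\{v_\tau>t\}-1\{v_\tau<-t\})\,dt$. The hypothesis and Minkowski's inequality therefore give $(E\|(\hat g-g)v_\tau\|^2)^{1/2}\le\delta/2$. Under $g=1+\delta h$ it follows that $E\langle\hat g-1,h\rangle\ge\delta/2$.

Let $E_1$ denote expectation under $g\equiv1$. We may assume that $E_1\|\hat g\|^2<\infty$. The likelihood ratio is $\mathcal L_h=\prod_i\{1+\delta h(X_i,Y_i)\}$. Average over uniform signs and apply the Cauchy–Schwarz inequality to obtain

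$$\delta^2/4\le E_1\|\hat g-1\|^2\cdot E_1\|E_h(h\mathcal L_h)\|^2=E_1\|\hat g-1\|^2\cdot E\{w(1+\delta^2w)^n\}.\tag{A.10}$$

Here $w=\langle h,h'\rangle$ for an independent copy $h'$. Thus $w=\xi\xi'/\sqrt{JK}$, where $\xi$ and $\xi'$ are independent sums of random signs, each scaled to have variance one.

In case (i), $n\delta^2\le\sqrt{JK}/4$. Using $Ew=0$, the inequality $|(1+z)^n-1|\le n|z|e^{n|z|}$, and $Ee^{\xi^2/4}\le\sqrt2$, we get

$$E\{w(1+\delta^2w)^n\}\le\frac{n\delta^2}{JK}E\{\xi^2\xi'^2e^{(\xi^2+\xi'^2)/8}\}\le\frac{Cn\delta^2}{JK}.$$

In case (ii), condition on the $X_i$. Under $g\equiv1$, a product of two or more distinct factors $h(X_i,Y_i)$ is orthogonal to every function of a single $Y_i$. So $\mathcal L_h$ may be replaced by $1+\delta\sum_ih(X_i,Y_i)$ before applying Cauchy–Schwarz. The last factor of (A.10) then becomes $E\{w(1+n\delta^2w)\}=n\delta^2/(JK)$.

In both cases $E_1\|\hat g-1\|^2\ge cJK/n$. ∎

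## APPENDIX B

**LEMMA 1.** *Suppose that $2^j,2^k\le n^C$.*

*(i) If a random function $F$ satisfies $F=FQ_k$, then $[\,\|F\|_{2,\infty}]_q\le C\sup_y[\,\|F(\cdot,y)\|\,]_q$. If also $F=P_jF$, then $[\,\|F\|_\infty]_q\le C\sup_{x,y}[F(x,y)]_q$.*

*(ii) Let $z_i$ be finitely many vectors in a Hilbert space, let $\tau_{ai}$ be independent uniform signs, and let $N\ge q$. Then*

$$\Big[\frac1N\sum_{a\le N}\Big\|\sum_i\tau_{ai}z_i\Big\|^2\Big]_q\le6\sum_i\|z_i\|^2.$$

**Proof:** (i) By (A2), the kernel $Q_k(y,\cdot)$ has $L^1$ norm at most $\Lambda$ and supremum at most $C2^{ks}$. Its norm in $L^{q/(q-1)}$ is therefore at most $C2^{ks/q}\le C$. Hölder's inequality gives $\|F\|_{2,\infty}^q\le C^q\int\|F(\cdot,y)\|^qdy$, and we take expectations. The product kernel $P_j(x,\cdot)Q_k(y,\cdot)$ gives the second statement in the same way.

(ii) Normalize so that $\sum_i\|z_i\|^2=1$, and call the average $S$. A scalar weighted sum of signs $\xi$ with variance one satisfies $Ee^{\xi^2/4}\le\sqrt2$. In coordinates, $\|\sum_i\tau_{ai}z_i\|^2$ is a convex combination of squares of such sums. Jensen's inequality and independence give $Ee^{NS/4}\le2^{N/2}$. Since $S\le4e^{S/4}$, we conclude that $[S]_q\le(ES^N)^{1/N}\le4\sqrt2$. ∎

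The next lemma is the argument of Assouad (1983), modified so that some vertices of the cube may lie outside the model.

**LEMMA 2.** *Fix $\Phi$. Let $h_\iota$ be finitely many functions that are orthogonal for the semi-inner product of $\|\cdot\|_\Phi$, with $\|h_\iota\|^2\le1/(8Mn)$. Suppose that, for at least three quarters of the sign vectors $\tau$, the function $g_\tau=1+\sum_\iota\tau_\iota h_\iota$ lies in $\mathcal G$ and is at least $1/2$. Then*

$$R_n(\Phi)\ge\frac1{4M}\sum_\iota\|h_\iota\|_\Phi^2.$$

**Proof:** Call those sign vectors admissible, and let $D$ be the number of indices. Given $\hat\theta$, project $\hat\theta-\Phi1$ on the orthogonal functions $x\mapsto\Phi h_\iota(x,\cdot)$, obtaining coefficients $\hat\tau_\iota$. The loss at $g_\tau$ is at least $M^{-1}\sum_\iota\|h_\iota\|_\Phi^2(\hat\tau_\iota-\tau_\iota)^2$.

For each $\iota$, at least $2^D/4$ edges of the cube in direction $\iota$ have both ends admissible. On such an edge the two sample densities satisfy $\int(\sqrt{p_+}-\sqrt{p_-})^2\le2Mn\|h_\iota\|^2\le1/4$. Their total variation distance is thus at most $1/2$, and

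$$E_+(\hat\tau_\iota-1)^2+E_-(\hat\tau_\iota+1)^2\ge2\int\min(p_+,p_-)\ge1.$$

The maximal risk is at least $2^{-D}$ times the sum of the risks at the admissible vertices. The result follows. ∎

**LEMMA 3.** *For every regular $F$,*

$$\omega(F)\le C\Big\{\mu(F)+\frac{\|F\|}{\epsilon_n}+\sup_{d\ge1}\Big(\frac nd\Big)^{1/(2+A)}\|F\|_{(d)}\Big\}.$$

*The last term in braces is at most $(n\|F\|_{op}^2\|F\|^A)^{1/(2+A)}$, which is at most $\|F\|/r_n$.*

**Proof:** The second statement follows by taking a weighted geometric mean of the two bounds in (1). For the first, scale $F$ so that the expression in braces equals one, and fix $\Phi$. We must show that $R_n(\Phi)\ge c\|F\|_\Phi^2$.

*Step 1: assign each singular direction to a level in $x$.* Put $d_j=n2^{-j(2\alpha+p)}$. Let $j_0$ be the last $j$ with $2^{-j\alpha}\ge\epsilon_n$, and let $j_1\ge j_0$ be the last $j$ with $d_j\ge1$.

The operator $F$ has finite rank. Divide its nonzero singular values into groups. Group $j_0$ has the indices $i>d_{j_0+1}$. For $j_0<j\le j_1$, group $j$ has the indices $d_{j+1}<i\le d_j$. Within group $j$,

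$$\sigma_i^2\le i^{-1}(i/n)^{2/(2+A)}\le2^{(j+1)p}/n.$$

The sum of the $\sigma_i^2$ in group $j$ is at most $2^{-2j\alpha}$. For $j=j_0$ this follows from $\|F\|\le\epsilon_n$, and for $j>j_0$ from the bound on $\|F\|_{(\lfloor d_j\rfloor)}$.

In the span of the left singular vectors of group $j$, choose an orthonormal basis $u_{ji}$ that diagonalizes the quadratic form $u\mapsto\|\Phi F^*u\|^2$. Put $w_{ji}=F^*u_{ji}$. These functions lie in $V_{k_1}$, integrate to zero, and satisfy

$$F(x,y)=\sum_{j,i}u_{ji}(x)w_{ji}(y),\qquad \|w_{ji}\|^2\le\frac{2^{(j+1)p}}n,\qquad \sum_i\|w_{ji}\|^2\le2^{-2j\alpha}.\tag{B.1}$$

For fixed $j$, the vectors $\Phi w_{ji}$ are orthogonal.

*Step 2: form a cube.* For a small constant $c_0$, define

$$h_{jai}(x,y)=c_0N_j^{-1/2}\psi_{ja}(x)w_{ji}(y),\qquad h=\sum_{j,a,i}\tau_{jai}h_{jai},$$

where the $\tau_{jai}$ are independent uniform signs. The $h_{jai}$ are orthogonal for $\|\cdot\|_\Phi$. By (B.1),

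$$\|h_{jai}\|^2\le Cc_0^2/n,\qquad \sum_{j,a,i}\|h_{jai}\|_\Phi^2=c_0^2\sum_{j,i}\|\Phi w_{ji}\|^2=c_0^2\|F\|_\Phi^2.\tag{B.2}$$

*Step 3: most vertices lie in the model.* Every level used has $N_j\ge c\epsilon_n^{-A}\ge q$. Let $h_j$ be the level-$j$ part of $h$. Lemma 1(ii) and (B.1) give $[\,\|h_j\|^2]_q\le6c_0^22^{-2j\alpha}$. Taking the maximum over levels and summing a geometric series, we obtain

$$\Big[\sup_{j\ge0}2^{j\alpha}\|h-P_jh\|\Big]_q\le Cc_0.$$

Next fix $k<k_1$ and $y$, and put $z_{ji}=(w_{ji}-Q_kw_{ji})(y)$. Then

$$\|(h-hQ_k)(\cdot,y)\|^2=c_0^2\sum_j\frac1{N_j}\sum_a\Big(\sum_i\tau_{jai}z_{ji}\Big)^2.$$

By (B.1), $\sum_{j,i}z_{ji}^2=\|(F-FQ_k)(\cdot,y)\|^2\le2^{-2k\beta}$. Apply Lemma 1(ii) for each $j$, add the bounds, and then apply Lemma 1(i). Since $h=hQ_k$ for $k\ge k_1$, we obtain

$$[\mu(h)]_q\le Cc_0.$$

Finally, for every $k$,

$$\|F\|_{2,\infty}\le\|FQ_k\|_{2,\infty}+2^{-k\beta}\le C2^{ks/2}\epsilon_n+2^{-k\beta}.$$

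Optimizing over $k$ gives $\|F\|_{2,\infty}\le C\epsilon_n^{2/(2+B)}$. By (A2), the variance of $h(x,y)$ is at most $C\sum_{j,i}w_{ji}(y)^2\le C\|F\|_{2,\infty}^2$. Khintchine's inequality and Lemma 1(i) yield

$$[\,\|h\|_\infty]_q\le C\sqrt{\log n}\;\epsilon_n^{2/(2+B)}\to0.$$

Now take $c_0$ small and $n$ large, independently of $F$ and $\Phi$. By Markov's inequality, with probability at least $3/4$ we have $|h|\le1/2$ and $1+h\in\mathcal G$. Lemma 2 and (B.2) complete the proof. ∎

**LEMMA 4.** *For every $g\in\mathcal G$, we have $\omega(g-gQ_{k_1})\le C$ and $\omega(g-1)\le C\sqrt n$.*

**Proof:** Let $h$ be either $c(g-gQ_{k_1})$ or $cn^{-1/2}(g-1)$. In both cases $h1=0$. For small $c$, (A2) and (A3) show that $|h|\le1/2$, that $1\pm h\in\mathcal G$, and that $\|h\|^2\le1/(8Mn)$. Apply Lemma 2 with a single index. ∎

The last lemma uses two published inequalities. Let $S$ be a sum of independent centered real $d_1\times d_2$ matrices, each of operator norm at most $b$, and put $\sigma^2=\max(\|ESS'\|_{op},\|ES'S\|_{op})$. Theorem 1.6 of Tropp (2012) states that

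$$\Pr(\|S\|_{op}\ge t)\le(d_1+d_2)\exp\{-t^2/(2\sigma^2+2bt/3)\}.$$

For dimensions polynomial in $n$, integrating this tail gives $[\,\|S\|_{op}]_q\le C(\sigma+b)\log n$. We call this the *Bernstein bound*.

Let $v^2$ be the largest eigenvalue of the covariance matrix of the entries of $S$, and put $d=d_1+d_2$. Apply the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2) to the self-adjoint dilation of $S$. It gives, with probability at least $1-2de^{-t}$ and for a universal $C$,

$$\|S\|_{op}\le2\sigma+C\{(v\sigma)^{1/2}\log^{3/4}d+vt^{1/2}+b^{1/3}\sigma^{2/3}t^{2/3}+bt\}.$$

For $d\le n$, Young's inequality then gives $\|S\|_{op}\le C(\sigma+v\log^{3/2}n+b\log^2n)$ with probability at least $1-n^{-3}$. We call this the *sharp bound*.

**LEMMA 5.** *Let $j\le\bar j$, $J=2^{jp}$ and $K=2^{ks}\le n^C$. The following statements hold for (5), and also for its version computed from $\lfloor n/3\rfloor$ observations.*

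*(i) $\Pr(\Omega^c)\le\exp(-c\log^4n)$, and $\|G_{jk}-G\|\le ML(2^{-j\alpha}+2^{-k\beta})$.*

*(ii) For every $\Phi$, $E\|T_{jk}\|_\Phi^2\le C(J/n)\|(I-P_j)GQ_k\|_\Phi^2$. Also,*

$$[\,\|T_{jk}\|\,]_q\le C\{(J/n)^{1/2}2^{-j\alpha}+J/n\}\log n.$$

*(iii) Write $Z=Z_{jk}$. Conditionally on the $X_i$, for every fixed orthogonal projection $\Pi$ on $L^2(dx)$ and every fixed $F$ of rank at most $CJ$,*

$$E\|\Pi Z\|_\Phi^2\le Cn^{-1}\operatorname{rank}(\Pi)\sum_b\|\Phi\chi_b\|^2,\tag{B.3}$$

$$[\,\|Z\|_{op}]_q\le C\Big(\frac{J+K}n\Big)^{1/2}\log n,\qquad [\,\|Z\|_{2,\infty}]_q\le C\Big\{\Big(\frac{JK}n\Big)^{1/2}+\frac{K\sqrt J}n\Big\}\log n,\tag{B.4}$$

$$[\,\|ZF^*\|_{op}]_q\le C\Big\{\Big(\frac Jn\Big)^{1/2}\|F\|_{op}+\frac{\sqrt J}n\|F\|_{2,\infty}\Big\}\log n.\tag{B.5}$$

*(iv) If $J\ge\log^3n$ and $K\le2^sJ$, then $\|Z_{jk}\|_{op}\le C(J/n)^{1/2}$ with probability at least $1-n^{-3}$.*

*(v) If $\|\Phi\|_{op}\le1$ and $k\le k_1$, then*

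$$R_n(\Phi)\le C\{2^{-2j\alpha}+2^{-2k\beta}+n^{-1}J\|\Phi Q_k\|_{HS}^2\}.$$

*When $K\le2^sJ$, the constants in (i), (ii) and (iv) do not depend on $\alpha$ or $\beta$.*

**Proof:** By (A2), $\|\psi(x)\|^2\le CJ$ and $\|\chi(y)\|^2\le CK$.

(i) The eigenvalues of $E\hat\Sigma_{\bar j}$ lie in $[M^{-1},M]$. Apply Tropp's inequality to $\hat\Sigma_{\bar j}-E\hat\Sigma_{\bar j}$, with $\sigma^2,b\le C/\log^4n$ and $t=1/(2M)$. This bounds $\Pr(\Omega^c)$. On $\Omega$ we have $\|\hat\Sigma_j^{-1}\|_{op}\le2M$ for all $j\le\bar j$. The second claim follows from $\|(I-H_j)G\|\le M\|(I-P_j)G\|$ and $\|H_j\|_{op}\le M$.

(ii) Put $e=(I-H_j)GQ_k$. On $\Omega$,

$$T_{jk}(x,y)=\psi(x)'\hat\Sigma_j^{-1}\,\frac1n\sum_i\psi(X_i)e(X_i,y).$$

The summands are independent, and they are centered by the definition of $H_j$. Hence

$$E\|T_{jk}\|_\Phi^2\le C(J/n)\int\|\Phi e(x,\cdot)\|^2m(x)\,dx.$$

Since $H_j$ gives the best approximation in $L^2(m\,dx)$, coordinate by coordinate, replacing it by $P_j$ can only increase the integral. This proves the first claim.

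Also, $\sup_x\|e(x,\cdot)\|\le C+C\sqrt J\|H_jG\|\le C\sqrt J$. Arrange the coefficients of the sum above as a column vector. The Bernstein bound applies with $\sigma\le C(J/n)^{1/2}2^{-j\alpha}$ and $b\le CJ/n$.

(iii) On $\Omega$, the coefficient matrix of $Z$ is $n^{-1}\sum_ia_i\xi_i'$, where

$$a_i=\hat\Sigma_j^{-1}\psi(X_i),\qquad \xi_i=\chi(Y_i)-E\{\chi(Y_i)\mid X_i\}.$$

Here $n^{-1}\sum_ia_ia_i'=\hat\Sigma_j^{-1}$, $\|a_i\|\le C\sqrt J$ and $\|\xi_i\|\le C\sqrt K$. Because $g\le M$, the conditional covariance matrix of $\xi_i$ is at most $MI$. Thus, conditionally on the $X_i$,

$$E\langle Z,F\rangle^2\le C\|F\|^2/n\qquad\text{for every fixed }F.\tag{B.6}$$

Summing (B.6) over orthonormal bases of the range of $\Pi$ and of the target space of $\Phi$ gives (B.3). The other statements follow from the Bernstein bound, with $\sigma$ computed from (B.6):

- For $Z$, we have $\sigma^2\le C(J+K)/n$ and $b\le C\sqrt{JK}/n\le C(K/n)^{1/2}$.
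- For the vector $Z(\cdot,y)$, we have $\sigma^2\le CJK/n$ and $b\le CK\sqrt J/n$. Lemma 1(i) then gives the supremum over $y$.
- The operator $ZF^*$ is a matrix with at most $CJ$ rows and columns, and $\sigma^2\le CJ\|F\|_{op}^2/n$. Also $b\le C\sqrt J\|F\|_{2,\infty}/n$, because $\|FQ_k\|_{2,\infty}\le\Lambda\|F\|_{2,\infty}$.

(iv) Apply the sharp bound conditionally on the $X_i$. We have $\sigma^2\le CJ/n$ and $b\le CJ/n$, and (B.6) gives $v^2\le C/n$. Since $\log^3n\le J\le n/\log^4n$, each of the three terms is at most $C(J/n)^{1/2}$.

(v) Use the estimator $\Phi\tilde g_{jk}$, together with (i), (ii), and (B.3) for $\Pi=P_j$. The event $\Omega^c$ contributes $o(1/n)$, while $2^{-2k\beta}\ge c/n$. ∎
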